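\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rad}{\operatorname{rad}}

\title{Polynomial-Time Adaptive Policies for Constrained Multi-Task Reinforcement Learning with Task-Dependent Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained multi-task reinforcement learning seeks one policy that maximizes the average value over $N$ tasks while keeping the value in each task between given bounds. When the tasks have different transition kernels, the best stationary policy is NP-hard to approximate. We show that, given tabular models of the tasks, a history-dependent policy can nearly match it in polynomial time. This policy observes neither the task index nor the rewards, and the kernels may be arbitrarily different.

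With values normalized to $[0,1]$, the optimality gap and every constraint violation are $\Ocal(B\sqrt{(1-\gamma)\log N})$ on a single discounted trajectory. Here $B$ bounds the span of the value functions of stationary policies and is at most twice the mixing time. If the policy instead keeps its memory over $K$ episodes of the same unknown task, no mixing assumption is needed, and the error of its average value is $\Ocal(\sqrt{\log N/K})$ plus a lower-order term that depends on the horizon. Under the randomized exponential time hypothesis, the second rate is optimal among polynomial-time methods for each fixed discount factor. The first is optimal up to a logarithmic factor for constant $B$.
\end{abstract}

\section{Introduction}

Multi-task reinforcement learning (RL) asks for one controller that performs well in several Markov decision processes (MDPs) without being told which of them it is in. Maximizing the average value may sacrifice some tasks entirely. Zeng, Doan, and Romberg \cite{zeng2024} therefore add a lower and an upper bound on the value of each task.

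They formulate this problem for tasks with different dynamics, but solve it only when all tasks share one transition kernel. The problem is then a single constrained MDP, and their primal-dual methods rely on gradient domination and strong duality. The restriction excludes basic examples, such as one controller for robots with different payloads. Nor can it be removed by a better gradient analysis. With different kernels, even the unconstrained problem is NP-hard \cite{steimle}, and a constant error remains NP-hard to achieve when every task mixes in two steps (Theorem~\ref{thm:lower}).

This paper shows that the barrier is largely due to requiring a stationary \emph{output}. We keep the best feasible stationary policy as the benchmark and let our own policy use its history.

One way to use history is to identify the task and then solve it. This costs regret polynomial in the number of tasks or of state-action pairs \cite{chen2022}. Matching a \emph{common} policy is exponentially cheaper. Along any policy, either the plausible tasks behave alike, so that one MDP predicts their values, or they behave differently, so that running the policy reveals information about the task. There are at most $\log N$ nats to reveal. We turn this observation into polynomial-time algorithms and show that the resulting rate is the best that polynomial time allows.

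\subsection{Main Contribution}

Our first contribution concerns the discounted problem of \cite{zeng2024} with arbitrary kernels. Under their uniform ergodicity assumption, with mixing time $\tau$, we compute in polynomial time a policy whose normalized optimality gap and constraint violations are $\Ocal(\tau\sqrt{(1-\gamma)\log N})$ (Theorem~\ref{thm:single}). The bound involves no measure of heterogeneity, no separation between tasks, no Slater constant, and no further dependence on the numbers of states and actions. It is small once the horizon $H=1/(1-\gamma)$ is large compared with $\tau^2\log N$.

Our second contribution removes ergodicity when the policy is deployed for $K$ episodes of one unknown task. For every fixed integer $d\ge1$, we achieve in polynomial time the error
\[
\Ocal\Big(\sqrt{\frac{\log N}{K}}\Big)+\widetilde\Ocal\Big(\frac{H^{1/d}\log N}{K}\Big)
\]
(Theorem~\ref{thm:episodic}). The leading term is free of the horizon. The proof shows that a row-wise median of the kernels represents the tasks up to a constant factor in Hellinger distance, simultaneously for all policies and horizons. It then uses a nested-loop planner that avoids counting the same information many times.

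Finally, we prove computational lower bounds (Theorem~\ref{thm:lower}). With unlimited computation the error is zero, because the benchmark itself can be played. Nevertheless, under the randomized exponential time hypothesis, no polynomial-time method has error $o(\sqrt{\log N/K})$. For a fixed discount factor, the price of polynomial time is therefore $\Theta(\sqrt{\log N/K})$. The single-trajectory rate is optimal up to a logarithmic factor for constant mixing time.

Our algorithms are centralized, tabular, and model-based, although polynomially many simulator calls can replace the models (Corollary~\ref{cor:sample}). The constraints concern expected values. We do not claim that the dependence on $\tau$ or the lower-order term is optimal.

\subsection{Related Work}

Our results connect multi-task RL with planning under a hidden model, Bayesian exploration, and submodular planning.

\noindent\textbf{Multi-Task and Federated Reinforcement Learning.} With different kernels, decentralized policy gradient reaches a stationary point, and global optimality requires an additional condition \cite{zeng2021}. Federated averaging of value functions leaves an error that grows with the distance between the kernels \cite{jin}. The constrained guarantees of \cite{zeng2024} assume that this distance is zero. To our knowledge, no earlier polynomial-time method for arbitrary kernels has an error logarithmic in $N$ and free of the numbers of states and actions, even without constraints.

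\noindent\textbf{Multi-Model and Latent MDPs.} Planning with a hidden task index is hard in general \cite{steimle}. For strongly separated tasks, \cite{chen2024} gives a short-memory planner and quasi-polynomial time lower bounds. Closest to our setting is \cite{chen2022}. It shows that the optimal history-dependent policy, supplied by an oracle, loses $\widetilde\Ocal(D\sqrt{N^3/H})$ per step against the optimal policy \emph{of each task}, where $D$ is the diameter. It also proves a lower bound of $\Omega(\sqrt{DN/H})$ for that benchmark. We use the weaker benchmark of multi-task RL, which makes both polynomial time and a logarithmic dependence on $N$ possible.

\noindent\textbf{Information Bonuses.} Planning in the posterior mean MDP with an uncertainty bonus appears in \cite{kolter,sorg,hao}. Charging regret to mutual information is due to \cite{russo}, and \cite{lu} allows a baseline policy in this argument. The MDP guarantees in \cite{kolter,sorg,hao} scale with the numbers of states and actions. Our single-trajectory algorithm follows this template and uses span truncation as in \cite{fruit}. Reducing constraints to weighted objectives through a no-regret player is standard \cite{miryoosefi}.

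\noindent\textbf{Robust Aggregation and Submodular Planning.} Our median is the metric median of \cite{nemirovski,hsu}. Chain rules for the Hellinger distance go back to \cite{jayram}, and we prove the truncated versions we need. Our planner combines the recursive greedy idea of \cite{chekuri} with the simulated backups of \cite{barto}. Rohwedder and Zenklusen \cite{rohwedder} approximate general submodular MDPs through linear programming. We need, and prove directly, a guarantee that loses no multiplicative factor on the ordinary reward.

\section{Constrained Multi-Task Formulation}

Consider $N\ge2$ MDPs $(\Scal,\Acal,P_i,r_i,\gamma)$ with finite state and action spaces, rewards $r_i:\Scal\times\Acal\to[0,1]$, and initial distribution $\rho$. Let $H=1/(1-\gamma)$. A \emph{policy} selects actions from the observed states, its previous actions, and internal randomness. Its normalized value in task $i$ and its average value are
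\[
J_i(\sigma)=(1-\gamma)\,\E_i^\sigma\Big[\sum_{t\ge0}\gamma^tr_i(s_t,a_t)\Big],\qquad J_0(\sigma)=\frac1N\sum_{i=1}^NJ_i(\sigma).
\]
Given $0\le\ell_i\le u_i\le1$, the program of \cite{zeng2024} is
\begin{equation}\label{eq:program}
\max_{\pi\text{ stationary}}J_0(\pi)\quad\text{subject to}\quad \ell_i\le J_i(\pi)\le u_i,\quad i=1,\dots,N.
\end{equation}
We assume that it is feasible and denote an optimal, possibly randomized, solution by $\pi^\star$. The error of a policy $\sigma$ is
\[
\err(\sigma)=\max\Big\{J_0(\pi^\star)-J_0(\sigma),\ \max_i\big(\ell_i-J_i(\sigma)\big),\ \max_i\big(J_i(\sigma)-u_i\big)\Big\}.
\]

We call this the \emph{single-trajectory} setting. In the \emph{episodic} setting, the policy plays $K$ episodes of the same task and keeps its memory between them. Each episode starts from $\rho$ and ends after each step with probability $1-\gamma$. Then $J_i(\sigma)$ denotes $(1-\gamma)/K$ times the expected total reward. A stationary policy has the same value in both settings, so the benchmark does not change. We put $K=1$ in the single-trajectory setting.

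A \emph{polynomial-time method} receives the models, the bounds, and $K$. It outputs a policy in time polynomial in the input size, $H$, and $K$. The $t$-th action of that policy must be computable in time polynomial in these quantities and $t$. For readability we treat square roots, exponentials, and random draws as exact. Polynomially many bits of precision suffice for all our bounds.

\section{Preliminary -- Reduction to Weighted Problems}

A \emph{weighted problem} consists of a probability vector $w$ over the tasks and rewards $f_i\in\{r_i,1-r_i\}$. Write $J_i^f$ for the value under reward $f_i$. A \emph{solver with loss $e\ge0$} returns, for every weighted problem, a policy $\sigma$ with
\begin{equation}\label{eq:solver}
\sum_iw_iJ_i^f(\sigma)\ge\sum_iw_iJ_i^f(\pi^\star)-e.
\end{equation}
For a target $\theta\in[0,1]$ and a vector $J\in[0,1]^N$, collect the $2N+1$ slacks in
\[
c_\theta(J)=\Big(\tfrac1N\textstyle\sum_iJ_i-\theta,\ (J_i-\ell_i)_i,\ (u_i-J_i)_i\Big).
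\]
Algorithm~\ref{alg:dual} runs exponential weights on these slacks.

\begin{algorithm}[ht]
\caption{Dual Weighting of the Tasks}\label{alg:dual}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a solver with loss $e$ and a precision $\delta\in(0,1]$. Let $T_{\rm dual}=\lceil2\log(2N+1)/\delta^2\rceil$.
\FOR{$\theta\in\{0,\delta,2\delta,\dots\}\cap[0,1]$}
\FOR{$t=1,\dots,T_{\rm dual}$}
\STATE Let $(\lambda_0,\lambda,\nu)$ be the probability vector proportional to $\exp\big(-\delta\sum_{t'<t}c_\theta(\widehat J^{t'})\big)$.
\STATE Set $y_i=\lambda_0/N+\lambda_i-\nu_i$ and $w_i\propto|y_i|$ (any $w$ if $y=0$). Set $f_i=r_i$ if $y_i\ge0$, and $f_i=1-r_i$ otherwise.
\STATE Obtain $\sigma^t$ from the solver. Estimate $(J_i(\sigma^t))_i$ by $\widehat J^t\in[0,1]^N$ through simulation.
\ENDFOR
\STATE Accept $\theta$ if every entry of $T_{\rm dual}^{-1}\sum_tc_\theta(\widehat J^t)$ is at least $-e-2\delta$.
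\ENDFOR
\STATE \textbf{Output:} for the largest accepted $\theta$, the policy that draws $t$ uniformly once and follows $\sigma^t$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:dual}
In either setting, with $\mathrm{poly}(N,H,K,1/\delta,\log(1/p))$ simulated steps, the output of Algorithm~\ref{alg:dual} has error at most $e+4\delta$ with probability at least $1-p$.
\end{prop}

Both of our solvers read the dual weights as a prior $w^0$ on the task. They record successive segments of experience. After each segment they apply Bayes' rule,
\begin{equation}\label{eq:bayes}
w_i^{n+1}\propto w_i^n\prod_{(s,a,s')\text{ in segment }n}P_i(s'\mid s,a),
\end{equation}
and leave the weights unchanged if the right side vanishes for every $i$.

\section{Single-Trajectory Setting: Planning with a Disagreement Bonus}

For a stationary policy $\pi$, let $V_i^\pi(s)$ be the unnormalized discounted value of state $s$ in task $i$.

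\begin{assump}[Bounded Span]\label{as:span}
A number $B\in[1,H]$ is known such that $V_i^\pi(s)-V_i^\pi(s')\le B$ for all $i,s,s'$ and all stationary $\pi$.
\end{assump}

The choice $B=H$ is always valid. Under the uniform ergodicity assumption of \cite{zeng2024}, let $\tau\ge1$ bound the mixing time to accuracy $1/4$ for all tasks and stationary policies. After $t$ steps, the state distributions from any two starting states are within total variation $2^{-\lfloor t/\tau\rfloor}$. Hence $B=\min\{2\tau,H\}$ is valid.

Let $\Delta_{ij}(s,a)=\TV(P_i(\cdot\mid s,a),P_j(\cdot\mid s,a))$. For the current weights $w$, define
\begin{gather*}
\bar P=\sum_iw_iP_i,\qquad \bar f=\sum_iw_if_i,\qquad b=\sum_{i,j}w_iw_j\Delta_{ij},\\
(\Tcal v)(s)=\max_a\Big\{\bar f(s,a)+B\,b(s,a)+\sum_{s'}\bar P(s'\mid s,a)v(s')\Big\}.
\end{gather*}
The bonus $b$ rewards state-action pairs on which the plausible tasks disagree.

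\begin{algorithm}[ht]
\caption{Single-Trajectory Solver}\label{alg:single}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} weights $w^0$ and block length $L=\lfloor\sqrt{H/\log N}\rfloor$.
\FOR{$n=0,1,2,\dots$}
\STATE Form $\Tcal$ from $w^n$.
\FOR{$g\in\{-1,-1+1/L,\dots,1\}$}
\STATE Start from $v\equiv B$. While $v\ge0$ and $\Tcal v-g\ge v-B/L$ fails at some state, set $v\leftarrow\min\{v,\Tcal v-g\}$. Accept $g$ if the final $v$ is nonnegative.
\ENDFOR
\STATE Take the vector $v$ of the largest accepted $g$, and let $\pi^n$ attain the maximum in $\Tcal v$.
\STATE Follow $\pi^n$ for $L$ steps and update the weights by Eq.~\eqref{eq:bayes}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantee}

\begin{thm}\label{thm:single}
Suppose that Assumption~\ref{as:span} holds and $H\ge B^2\log N$. Run Algorithm~\ref{alg:dual} with Algorithm~\ref{alg:single} as its solver, $\delta=B\sqrt{\log N/H}$, and $e=42\delta$. This is a polynomial-time method, with polynomial dependence on $\log(1/p)$. With probability at least $1-p$, its output satisfies
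\[
\err(\sigma)\le46\,B\sqrt{(1-\gamma)\log N}.
\]
\end{thm}

When $H<B^2\log N$, every policy satisfies this bound. The algorithm need not identify the task or visit most of the state space. It only has to be optimistic about one policy, $\pi^\star$, on average over the posterior. This is why no factor of $|\Scal||\Acal|$ or $N$ appears.

\section{Episodic Setting Without Mixing Assumptions}

Add an absorbing state $\perp$ with $f_i(\perp,\cdot)=0$. In this section and its proofs, $P_i$ denotes the kernel that moves to $\perp$ with probability $1-\gamma$ and otherwise follows task $i$. Let $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance, and write $a\wedge b=\min\{a,b\}$.

\subsection{Median Kernel and Nested-Loop Planner}

Two obstacles stand in the way of a horizon-free rate. First, a task of small weight can perturb every row of the mean kernel. Over a long episode, the mean model may then resemble none of the tasks. We therefore use a median. At each pair $(s,a)$, let $\rad_j(s,a)$ be the least $r$ such that the tasks $i$ with $h(P_i(\cdot\mid s,a),P_j(\cdot\mid s,a))\le r$ have total weight greater than $1/2$. The \emph{median kernel} is
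\[
M(\cdot\mid s,a)=P_j(\cdot\mid s,a)\quad\text{for a }j\text{ minimizing }\rad_j(s,a).
\]
Let $h_i(s,a)=h(P_i(\cdot\mid s,a),M(\cdot\mid s,a))$.

Second, an additive bonus keeps paying for evidence against a task that has already been refuted. We track the accumulated evidence $z_i=\sum_th_i^2(s_t,a_t)$ and stop paying for task $i$ once $z_i\ge1$. The stage reward and twice the refuted weight are
\[
g_z(s,a)=(1-\gamma)\bar f(s,a)+2\sum_{i:z_i<1}w_i\big(\beta h_i^2(s,a)\wedge1\big),\qquad D(z)=2\sum_{i:z_i\ge1}w_i.
\]
Dynamic programming over $z$ would take time exponential in $N$. Algorithm~\ref{alg:plan} instead keeps tables indexed by states alone and tightens them in simulated passes. Given a depth $d$, the parameters are
\begin{gather*}
x=K/\log N,\qquad \beta=\sqrt x,\qquad T_0=2H\log(3x),\\
m=\lceil T_0^{1/d}\rceil,\qquad T=m^d,\qquad \bar n=\lceil12(|\Scal|+1)T^2x\rceil.
\end{gather*}

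\begin{algorithm}[ht]
\caption{$\textsc{Plan}(l,s,z,W)$: generate $m^l$ steps from $s$, with read-only terminal table $W$}\label{alg:plan}
\begin{algorithmic}[1]
\IF{$l=0$}
\STATE Let $a$ attain $y=\max_a\{g_z(s,a)+\sum_{s'}M(s'\mid s,a)W(s')\}$, and draw $s'\sim M(\cdot\mid s,a)$.
\STATE \textbf{Return} $\big(s',\ z+(h_i^2(s,a))_i,\ y\big)$.
\ENDIF
\STATE Set $W_m=W$ and $W_j\equiv\max_{s'}W(s')+3m^l$ for $1\le j<m$. Draw $n$ uniformly from $\{1,\dots,\bar n\}$.
\FOR{pass $1,\dots,n$}
\STATE Set $(s^0,z^0)=(s,z)$.
\STATE For $j=1,\dots,m$, let $(s^j,z^j,y^j)=\textsc{Plan}(l-1,s^{j-1},z^{j-1},W_j)$.
\STATE For $j=1,\dots,m-1$, set $W_j(s^j)\leftarrow\min\{W_j(s^j),\ y^{j+1}+D(z^j)-D(z)\}$.
\ENDFOR
\STATE \textbf{Return} $(s^m,z^m,y^1)$ from the last pass. The steps of this pass are the generated steps.
\end{algorithmic}
\end{algorithm}

In each episode, the \emph{episodic solver} forms $M$ from the current weights and calls $\textsc{Plan}(d,s_0,0,0)$. A level-$0$ call is \emph{real} if it lies in the last pass at every level. A real call sends its action to the environment and uses the observed next state in place of the draw from $M$. The number of passes is drawn in advance, so this defines a valid history-dependent policy in every task. After $T$ steps, the solver repeats a fixed action until the episode ends. It then applies Eq.~\eqref{eq:bayes} to the first $T$ transitions.

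\subsection{Performance Guarantee}

\begin{thm}\label{thm:episodic}
Consider the episodic setting with $K\ge\log N$ and an integer $1\le d\le\log_2T_0$. Run Algorithm~\ref{alg:dual} with the episodic solver, $\delta=x^{-1/2}$, and $e$ given by Eq.~\eqref{eq:loss}. Computing the policy and each of its actions takes time $(2|\Scal|HK)^{\Ocal(d)}\,\mathrm{poly}(N,|\Acal|,\log(1/p))$. With probability at least $1-p$,
\[
\err(\sigma)\le C\Big(\sqrt{\frac{\log N}{K}}+\frac{d\,T_0^{1/d}\log N}{K}\Big),
\]
where $C$ is an absolute constant.
\end{thm}

For fixed $\gamma$, the choice $d=1$ already gives $\Ocal(\sqrt{\log N/K})$ for all $K\ge\log N$. The choice $d=\lfloor\log_2T_0\rfloor$ makes the second term logarithmic in $H$, in quasi-polynomial time. The proof does not use the stationarity of $\pi^\star$. The same bound therefore holds against every feasible history-dependent policy that forgets its history between episodes.

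The next corollary replaces the models by samples. We make no attempt to optimize their number.

\begin{cor}\label{cor:sample}
Suppose that a simulator returns $r_i(s,a)$ and a draw from $P_i(\cdot\mid s,a)$ on request. Then $\Ocal\big((HK)^4(|\Scal|+\log(N|\Scal||\Acal|/p))\big)$ calls per triple $(i,s,a)$ suffice for the error bounds of Theorems~\ref{thm:single} and~\ref{thm:episodic}, under the respective assumptions. The error increases by $2/(HK)$, the failure probability becomes $2p$, and $B$ is replaced by $B+2$.
\end{cor}

\section{Computational Lower Bounds}

\begin{assump}[Hardness of Clique]\label{as:clique}
There is no constant $c$ such that, for every fixed $q$, a bounded-error randomized algorithm decides in time $\Ocal_q(n^c)$ whether an $n$-vertex graph has a $q$-clique.
\end{assump}

This is a standard consequence of the randomized exponential time hypothesis \cite{chkx}. Below, a method \emph{achieves} an error if it does so with probability at least $9/10$ on every instance of the stated kind.

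\begin{thm}\label{thm:lower}
Let $\psi$ be any positive function with $\psi(x)\to0$ as $x\to\infty$. The following statements hold even without constraints, that is, with $\ell_i=0$ and $u_i=1$.
\begin{enumerate}
\item[(a)] Fix a rational $\gamma\in(0,1)$. Under Assumption~\ref{as:clique}, no polynomial-time method achieves error $\psi(x)/\sqrt x$ in the episodic setting, where $x=K/\log N\ge2$.
\item[(b)] Under Assumption~\ref{as:clique}, no polynomial-time method achieves error $\psi(x)/\sqrt{x\log x}$ in the single-trajectory setting, where $x=H/\log N\ge2$. This holds even if every task restarts from $\rho$ with probability $1/2$ at each step, so that $B=2$.
\item[(c)] For tasks that restart in this way and any rational $\gamma\in[1/2,1)$, it is NP-hard to find a stationary policy, or a mixture of stationary policies, with error at most $10^{-3}$.
\end{enumerate}
\end{thm}

Part (c) adapts the usual satisfiability encoding \cite{steimle}. It shows that the output in Theorem~\ref{thm:single} cannot be made stationary unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

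Parts (a) and (b) require a different construction, because an adaptive policy quickly learns the task in that encoding. In our instances, each transition carries only a signal of strength $\kappa$ about hidden signs. Collecting the full reward of order $\kappa$ from these signals requires a clique. A random context keeps the signs nearly unpredictable until about $\kappa^{-2}\log N$ signals have been observed.

\section{Conclusion}

Different transition kernels make constrained multi-task RL intractable over stationary policies. A history-dependent policy computed in polynomial time can nevertheless approach the constrained optimum, with an error that grows only as $\sqrt{\log N}$. This holds on one long trajectory of tasks with bounded span, and over repeated episodes of arbitrary tasks. In the episodic setting with a fixed discount factor, the rate is optimal under Assumption~\ref{as:clique}. The optimal dependence on $B$, a decentralized implementation, and function approximation remain open.

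\appendix

\section{Additional Notations}

We write $(Pv)(s,a)=\sum_{s'}P(s'\mid s,a)v(s')$. For a finite segment $(s_0,a_0,s_1,\dots)$ and two kernels $P,P'$, let
\[
X(P,P')=\sum_th^2\big(P(\cdot\mid s_t,a_t),P'(\cdot\mid s_t,a_t)\big),
\]
where the sum runs over the transitions of the segment. We use the standard inequalities $\TV\le h$, $h^2\le2$, and $h^2\le\mathrm{KL}$.

Fix weights $w$, a policy, an initial distribution, and a segment length. Let $\PP_i$ be the law of the segment in task $i$, and let $\bar\PP=\sum_iw_i\PP_i$. The \emph{information} of the segment is $I=\sum_iw_i\mathrm{KL}(\PP_i\|\bar\PP)$. The mean squared distance between two independent copies of a random vector is at most twice its mean squared distance to any fixed point. Applied to the vectors $\sqrt{\PP_i}$, this gives
\begin{equation}\label{eq:pair}
\sum_{i,j}w_iw_jh^2(\PP_i,\PP_j)\le2\sum_iw_ih^2(\PP_i,\bar\PP)\le2I.
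\end{equation}

To analyze a solver, we draw the task from $w^0$. The action probabilities given the history do not depend on the task, so $w^n$ in Eq.~\eqref{eq:bayes} is the posterior given the recorded segments. Let $I_n$ be the information of segment $n$, conditional on the earlier segments. It equals the conditional expected decrease in the entropy of the posterior. Therefore
\begin{equation}\label{eq:budget}
\E[w^n]=w^0,\qquad\sum_n\E[I_n]\le\log N.
\end{equation}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:single}}

The following lemma compares disagreement along a path with the distance between trajectory laws. It is also used for Theorem~\ref{thm:episodic}.

\begin{lem}\label{lem:chain}
Let $\PP$ and $\PP'$ be the laws of a finite segment under kernels $P$ and $P'$, with the same policy and initial distribution. Let $X=X(P,P')$ and $\beta\ge1$. With expectations taken under $\PP$,
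\begin{enumerate}
\item[(a)] $\E[X\wedge1]\le3h^2(\PP,\PP')$,
\item[(b)] $h^2(\PP,\PP')\le16\,\E[X\wedge1]$,
\item[(c)] $\TV(\PP,\PP')\le2/\beta+2\,\E[\beta X\wedge1]$.
\end{enumerate}
\end{lem}

Fix a weighted problem. Replacing $r_i$ by $1-r_i$ preserves Assumption~\ref{as:span}, so we let $V_i^\pi$ refer to $f_i$. Note that $1\le L\le H$. For a stationary $\pi$, put $v_i^\pi=V_i^\pi-\min_sV_i^\pi(s)$, whose entries lie in $[0,B]$. The Bellman equation gives
\[
\E_{a\sim\pi(\cdot\mid s)}[(f_i+P_iv_i^\pi)(s,a)]-v_i^\pi(s)=(1-\gamma)\,\E_{a\sim\pi(\cdot\mid s)}[(P_iV_i^\pi)(s,a)].
\]
Consequently, at every state,
\begin{equation}\label{eq:poisson}
\Big|\E_{a\sim\pi(\cdot\mid s)}[(f_i+P_iv_i^\pi)(s,a)]-v_i^\pi(s)-J_i^f(\pi)\Big|\le\frac BH\le\frac BL.
\end{equation}

\noindent\textbf{Optimism.} Consider a block with weights $w$. Let $\bar J=\sum_iw_iJ_i^f(\pi^\star)$ and $\bar v=\sum_iw_iv_i^{\pi^\star}$. We have
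\[
\sum_iw_iP_iv_i^{\pi^\star}-\bar P\bar v=\sum_{i,j}w_iw_j(P_i-P_j)v_i^{\pi^\star}\le B\,b.
\]
Together with Eq.~\eqref{eq:poisson}, this gives $\Tcal\bar v\ge\bar v+g^\star$, where $g^\star=\bar J-B/H\in[-1,1]$.

If $g\le g^\star$, the monotonicity of $\Tcal$ shows that every iterate satisfies $v\ge\bar v\ge0$. For any $g$, each iteration lowers some entry by more than $B/L$, so the loop stops after at most $|\Scal|L+1$ iterations. Thus the solver runs in polynomial time, and the largest accepted $g$ is at least $g^\star-1/L$. The selected vector $v$ has entries in $[0,B]$. With the selected policy $\pi$, it satisfies
\begin{equation}\label{eq:optimism}
(\bar f+Bb+\bar Pv)(s,\pi(s))-v(s)\ge\bar J-3B/L\qquad\text{for all }s.
\end{equation}

\noindent\textbf{Loss in one block.} Fix a task $j$, and let $\bar\Delta_{ij}=\E_j[\frac1L\sum_{t<L}\Delta_{ij}(s_t,a_t)]$ over the block. The triangle inequality gives $b\le2\sum_iw_i\Delta_{ij}$. Also, $(\bar P-P_j)v\le B\sum_iw_i\Delta_{ij}$. Sum Eq.~\eqref{eq:optimism} along the trajectory of task $j$. The terms $P_jv-v$ telescope in expectation to at most $B$, so
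\[
\E_j\Big[\frac1L\sum_{t<L}\bar f(s_t,a_t)\Big]\ge\bar J-\frac{4B}L-3B\sum_iw_i\bar\Delta_{ij}.
\]
Next, sum Eq.~\eqref{eq:poisson} for task $i$ along the same trajectory, using $|(P_i-P_j)v_i^\pi|\le B\Delta_{ij}$:
\[
\E_j\Big[\frac1L\sum_{t<L}f_i(s_t,a_t)\Big]\le J_i^f(\pi)+\frac{2B}L+B\bar\Delta_{ij}.
\]
Combining the two inequalities and averaging over $j\sim w$ yields
\[
\bar J-\sum_iw_iJ_i^f(\pi)\le\frac{6B}L+4B\sum_{i,j}w_iw_j\bar\Delta_{ij}.
\]
Since $\Delta_{ij}/L\le1/(4L^2)+\Delta_{ij}^2$ and $\Delta_{ij}\le1$, every path satisfies
\[
\frac1L\sum_{t<L}\Delta_{ij}(s_t,a_t)\le\frac1{4L}+\big(X(P_j,P_i)\wedge1\big).
\]
Lemma~\ref{lem:chain}(a) and Eq.~\eqref{eq:pair} then give $\sum_{i,j}w_iw_j\bar\Delta_{ij}\le1/(4L)+6I$. Hence, in block $n$,
\begin{equation}\label{eq:block}
\sum_iw_i^n\big(J_i^f(\pi^\star)-J_i^f(\pi^n)\big)\le7B/L+24B\,I_n.
\end{equation}

\noindent\textbf{Summation over blocks.} From any state $s$, following $\pi$ for $L$ steps in task $i$ earns the discounted reward
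\[
V_i^\pi(s)-\gamma^L\E_i[V_i^\pi(s_L)]\ge(1-\gamma^L)HJ_i^f(\pi)-B.
\]
Let $\omega_n=(1-\gamma^L)\gamma^{nL}$. Conditional on the past, block $n$ therefore contributes at least $\omega_nJ_i^f(\pi^n)-\gamma^{nL}B/H$ to the normalized value. We have $\sum_n\omega_n=1$ and $L/(2H)\le1-\gamma^L\le L/H$. In particular, $\omega_n\le L/H$ and $\sum_n\gamma^{nL}B/H\le2B/L$. By Eqs.~\eqref{eq:budget} and~\eqref{eq:block}, the loss of the solver is at most
\[
\frac{9B}L+\frac{24BL\log N}H\le42B\sqrt{\frac{\log N}H},
\]
where we used $\frac12\sqrt{H/\log N}\le L\le\sqrt{H/\log N}$. Proposition~\ref{prop:dual} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:episodic}}

Fix one episode with weights $w$, and consider its first $T$ transitions. Let $\E_M$ denote expectation under the median kernel, and put
\[
X_i=X(M,P_i),\qquad\Phi=(1-\gamma)\sum_{t<T}\bar f(s_t,a_t).
\]
We use two propositions.

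\begin{prop}\label{prop:median}
For any policy and segment length, let $\PP_M$ be the law of the segment under $M$. For every task $j$,
\[
h^2(\PP_j,\PP_M)\le768\sum_iw_ih^2(\PP_i,\PP_j).
\]
Consequently, $\sum_iw_i\E_M[X_i\wedge1]\le4608\,I$.
\end{prop}

\begin{prop}\label{prop:plan}
Let $\sigma$ be the policy defined by $\textsc{Plan}(d,s_0,0,0)$. For every policy $\pi$,
\[
\E_M^\pi\Big[\Phi+2\sum_iw_i(\beta X_i\wedge1)\Big]\le\E_M^\sigma\Big[\Phi+(6\beta+2dm)\sum_iw_i(X_i\wedge1)\Big]+\frac1x.
\]
\end{prop}

Define $R_i=\sum_{t<T}f_i(s_t,a_t)\one\{s_{t+1}=\perp\}$. At most one term is nonzero, so $R_i\in[0,1]$. Since $\gamma^T\le e^{-T_0/H}\le1/x$, every single-episode policy $\pi$ satisfies
\[
J_i^f(\pi)-1/x\le\E_i^\pi[R_i]\le J_i^f(\pi).
\]
Every row of $M$ at a state other than $\perp$ gives probability $1-\gamma$ to $\perp$. Thus $\sum_iw_i\E_M^\pi[R_i]=\E_M^\pi[\Phi]$. By Lemma~\ref{lem:chain}(c),
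\begin{equation}\label{eq:simulation}
\Big|\sum_iw_i\E_i^\pi[R_i]-\E_M^\pi[\Phi]\Big|\le\frac2\beta+2\sum_iw_i\E_M^\pi[\beta X_i\wedge1].
\end{equation}

Apply Eq.~\eqref{eq:simulation} to $\pi^\star$, then Proposition~\ref{prop:plan}, and then Eq.~\eqref{eq:simulation} to $\sigma$. Using $\beta X_i\wedge1\le\beta(X_i\wedge1)$, we obtain
\[
\sum_iw_i\big(J_i^f(\pi^\star)-J_i^f(\sigma)\big)\le\frac4\beta+\frac2x+(8\beta+2dm)\sum_iw_i\E_M^\sigma[X_i\wedge1].
\]
Proposition~\ref{prop:median} bounds the last sum by $4608\,I$. Averaging over the $K$ episodes and using Eq.~\eqref{eq:budget}, we find that the episodic solver has loss
\begin{equation}\label{eq:loss}
e=\frac4\beta+\frac2x+\frac{4608(8\beta+2dm)}x.
\end{equation}
Since $\beta=\sqrt x$ and $m\le2T_0^{1/d}$, Proposition~\ref{prop:dual} gives the error bound.

Finally, $d\le\log_2T_0$ implies $m\ge2$ and $T\le2^dT_0\le T_0^2$. Each episode makes at most $(m\bar n)^d$ level-$0$ calls, which gives the running time. \qed

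\subsection{Proof of Corollary~\ref{cor:sample}}

Let $\epsilon=(HK)^{-2}$. By Hoeffding's inequality and a union bound over subsets of $\Scal$, all empirical rows are within total variation $\epsilon$ of the true rows with probability at least $1-p$.

A normalized value is the expected reward at an independent geometric time, averaged over the episodes. The expected number of transitions up to these times is at most $HK$. Coupling the true and empirical models therefore shows that the value of every policy changes by at most $\epsilon HK=1/(HK)$. The same argument changes each $V_i^\pi(s)$ by at most $\epsilon H^2\le1$, so the empirical spans are at most $\min\{B+2,H\}$.

Widen each constraint interval by $1/(HK)$ on both sides, within $[0,1]$. Then $\pi^\star$ is feasible for the empirical problem. Apply the relevant theorem to that problem (or its trivial bound, if $H$ is too small), and transfer the values back. \qed

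\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\textbf{Construction for (a) and (b).} Fix $q\ge3$ and a simple $n$-vertex graph with at least one edge. Call $1,\dots,q$ \emph{colors}, and call each ordered pair of distinct colors a \emph{slot}. There are $R=q(q-1)$ slots. Let $\kappa\le1/(2R^3)$ be a positive rational that does not depend on $n$. It will be chosen at the end.

Let $N$ be the least power of two with $N\ge(8R^2n/\kappa)^8$. Let $\mathbb F$ be the field with $N$ elements, and let $\chi_1,\dots,\chi_N:\mathbb F\to\{\pm1\}$ be its additive characters. Give distinct nonzero labels $\phi(\alpha,v)\in\mathbb F$ to the pairs of a slot $\alpha$ and a vertex $v$. For $c\in\mathbb F$, define
\[
\xi_i(c,\alpha,v)=\chi_i\big(c\,\phi(\alpha,v)\big).
\]
The actions are the oriented edges of the graph. A \emph{round} of task $i$ proceeds as follows.
\begin{enumerate}
\item The initial state is a uniformly random context $c\in\mathbb F$.
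\item There is one step for each pair of colors $a<b$, in a fixed order. The action $(v,v')$ assigns $v$ to slot $(a,b)$ and $v'$ to slot $(b,a)$. For each of these two slots $\alpha$, with assigned vertex $v_\alpha$, an independent sign $z_\alpha$ of mean $\kappa\,\xi_i(c,\alpha,v_\alpha)$ is appended to the state. The assigned vertices are not stored in the state.
\item The last of these transitions also appends a uniformly random color $a$. In the resulting \emph{decision state}, the first endpoint $v$ of the chosen action earns
\[
\frac12+\frac1{2(q-1)}\sum_{b\ne a}z_{(a,b)}\,\xi_i\big(c,(a,b),v\big)\in[0,1].
\]
The process then enters a sink. All other rewards are zero.
\end{enumerate}
For (a), an episode is one round, possibly ended early. For (b), every step is replaced with probability $1/2$ by the start of a new round. In both cases, the times at which rounds begin and decisions occur are independent of the task and the actions. We condition on these times. The instance has size $\Ocal_{q,\kappa}(n^{c_0})$ for an absolute constant $c_0$.

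\noindent\textbf{Graphs with a clique.} Suppose that $v_1,\dots,v_q$ form a clique. Consider the stationary policy that plays $(v_a,v_b)$ at the step for $a<b$ and names $v_a$ in a decision state of color $a$. Its expected reward per decision is $(1+\kappa)/2$ in every task.

\noindent\textbf{Graphs without a clique.} Draw the task uniformly, and fix any policy. Consider a round that reaches a decision. Let $w$ be the posterior just before its context is drawn, and put $\widehat w(c)=\sum_iw_i\chi_i(c)$. Let $\mathcal E$ consist of the labels and the sums of two distinct labels. Its elements are nonzero, and $|\mathcal E|\le(Rn)^2$. Define $\mu(c)=\max_{\phi\in\mathcal E}|\widehat w(c\phi)|$. Each $c\phi$ is uniform on $\mathbb F$, so orthonormality of the characters gives
\begin{equation}\label{eq:parseval}
\E_c[\mu(c)]\le Rn\,\|w\|_2.
\end{equation}

Fix the past, the context, and the internal randomness of the policy. A sign vector $z\in\{\pm1\}^R$ then determines the assigned vertices $v_\alpha$. It also determines the vertex $v^a$ that the policy would name for each color $a$. The expected reward of the decision is
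\[
\frac12+\frac{2^{-R}}{2R}\sum_z\sum_{\alpha=(a,b)}\ \sum_iw_i\,z_\alpha\,\xi_i(c,\alpha,v^a)\prod_{\alpha'}\big(1+\kappa z_{\alpha'}\xi_i(c,\alpha',v_{\alpha'})\big).
\]
Expand the product in the innermost sum. Its constant term contributes at most $\mu(c)$. The linear term for $\alpha'$ contributes exactly $\kappa$ if $\alpha'=\alpha$ and $v_\alpha=v^a$, and at most $\kappa\mu(c)$ otherwise. The remaining terms contribute at most $(1+\kappa)^R-1-R\kappa\le R^2\kappa^2$. The innermost sum is therefore at most
\[
\kappa\,\one\{v_\alpha=v^a\}+2\mu(c)+R^2\kappa^2.
\]
For every $z$, some slot $\alpha=(a,b)$ has $v_\alpha\ne v^a$. Otherwise $v^1,\dots,v^q$ would be pairwise adjacent. Since $R^2\kappa\le1/(2R)$, the expected reward is at most
\begin{equation}\label{eq:no}
\frac{1+\kappa}2-\frac\kappa{4R}+\mu(c).
\end{equation}

It remains to bound $\|w\|_2$. Call a round \emph{early} if at most $\log N/(2\kappa^2)$ signs precede it. Let $\E_0$ refer to the model in which all signs are unbiased. Let $Z_i$ be the likelihood ratio of the preceding history in task $i$ against that model. Each sign multiplies the second moment of $Z_i$ by $1+\kappa^2$, so an early round has $\E_0[Z_i^2]\le\sqrt N$. Since $w_i=Z_i/\sum_jZ_j$,
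\[
\E\|w\|_2^2\le\E\big[\max_iw_i\big]=\frac1N\E_0\big[\max_iZ_i\big]\le\frac1N\Big(\sum_i\E_0[Z_i^2]\Big)^{1/2}\le N^{-1/4}.
\]
By Eq.~\eqref{eq:parseval}, $\E[\mu(c)]\le RnN^{-1/8}\le\kappa/(8R)$. By Eq.~\eqref{eq:no}, the decision of an early round has expected reward at most $(1+\kappa)/2-\kappa/(8R)$.

\noindent\textbf{Proof of (a).} Take $K=\lceil\log N/(2R\kappa^2)\rceil$, so that every round is early. Put $\omega=(1-\gamma)\gamma^{R/2}$. If the graph has a $q$-clique, then $J_0(\pi^\star)\ge\omega(1+\kappa)/2$. If it has none, every policy falls short of this number by at least $G=\omega\kappa/(8R)$.

Here $x\ge1/(2R\kappa^2)$, so $\psi(x)/\sqrt x\le\psi(x)\kappa\sqrt{2R}$. Because $\psi\to0$, we can choose $\kappa$, depending only on $q$, $\gamma$, and $\psi$, so that this is at most $G/4$ for all $n$.

Run the supposed method, and estimate the average value of its output to within $G/4$. This takes $\Ocal_q(1)$ simulations, each truncated after $\Ocal_q(K)$ steps. Comparing the estimate with $\omega(1+\kappa)/2-5G/8$ decides with bounded error whether there is a $q$-clique. Since $K=\Ocal_q(\log n)$, the total time is $\Ocal_q(n^c)$ with $c$ independent of $q$. This contradicts Assumption~\ref{as:clique}.

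\noindent\textbf{Proof of (b).} Take
\[
H=\Big\lfloor\frac{\log N}{8\kappa^2\log(1/\kappa)}\Big\rfloor,\qquad t_0=\frac{\log N}{4\kappa^2}.
\]
Each step produces at most two signs, so every decision up to time $t_0$ belongs to an early round. The times after $t_0$ have total normalized discount weight at most $e^{-t_0/H}\le\kappa^2$.

Let $\omega$ be the expected normalized discount weight of the decision times, which does not depend on the policy. Each time $t\ge R/2$ is a decision time with probability at least $2^{-R/2-1}$. For small $\kappa$ we have $H\ge R$, and hence $\omega\ge2^{-R/2-2}$. The gap between the two cases is therefore at least
\[
\frac{\omega\kappa}{8R}-\kappa^2\ge G:=\frac{2^{-R/2-2}\kappa}{16R}
\]
once $\kappa$ is small enough in terms of $q$.

For small $\kappa$ we also have $x\ge1/(16\kappa^2\log(1/\kappa))\ge1/\kappa$, which gives $1/\sqrt{x\log x}\le4\kappa$. Choose $\kappa$ so that $4\kappa\psi(x)\le G/4$ for all such $x$. Since $H=\Ocal_q(\log n)$, we conclude as in (a), truncating each simulation after $\Ocal_q(H)$ steps.

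\noindent\textbf{Proof of (c).} Take a formula with three distinct variables in each clause. Use one task per clause, one state per variable, a start state, a sink, and the actions true and false. The process begins at the start state and returns there with probability $1/2$ at every step.

Otherwise, the task visits the variables of its clause in order. It enters the sink after the first satisfied literal or after the third variable, and all remaining states lead to the sink. Satisfying the $j$-th literal earns $(\gamma/2)^{3-j}$, and all other rewards are zero.

The normalized discounted occupancy of the start state is $1-\gamma/2$. A stationary policy $\pi$ defines a product distribution on assignments, and
\[
J_i(\pi)=(1-\gamma/2)(\gamma/2)^3\Pr[\text{clause }i\text{ is satisfied}].
\]
The prefactor is at least $3/256$. For every $\eta>0$, it is NP-hard to distinguish satisfiable formulas from formulas in which at most a $7/8+\eta$ fraction of the clauses can be satisfied \cite{hastad}. With $\eta=1/40$, the resulting gap in $J_0$ exceeds $10^{-3}$. A mixture cannot have a larger average value than its best component, which proves the claim. \qed

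\section{Proof of Propositions}

\subsection{Proof of Proposition~\ref{prop:dual}}

Each value is the mean of a $[0,1]$-valued variable, namely the reward at a geometric time, averaged over the episodes. Truncating a simulation after $\lceil2HK/\delta\rceil$ steps changes this mean by at most $\delta/2$. By Hoeffding's inequality, the stated number of steps makes all estimates accurate to within $\delta$ with probability at least $1-p$. We work on this event.

Let $J^t$ and $J^\star$ be the value vectors of $\sigma^t$ and $\pi^\star$. Let $\Lambda^t=(\lambda_0,\lambda,\nu)$ be the dual vector of iteration $t$. Since $\|y\|_1\le1$, Eq.~\eqref{eq:solver} gives
\[
\langle\Lambda^t,c_\theta(J^t)-c_\theta(J^\star)\rangle=\langle y,J^t-J^\star\rangle=\|y\|_1\sum_iw_i\big(J_i^f(\sigma^t)-J_i^f(\pi^\star)\big)\ge-e.
\]
If $\theta\le J_0(\pi^\star)$, then $c_\theta(J^\star)\ge0$, and so $\langle\Lambda^t,c_\theta(\widehat J^t)\rangle\ge-e-\delta$.

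For losses in $[-1,1]$, exponential weights with step size $\delta$ has average regret at most $\log(2N+1)/(\delta T_{\rm dual})+\delta/2\le\delta$ \cite[Theorem 2.2]{cbl}. Hence every entry of the average estimated slack is at least $-e-2\delta$, and $\theta$ is accepted.

The largest accepted target is therefore at least $J_0(\pi^\star)-\delta$. The true slacks of its mixture are at least $-e-3\delta$. These two facts give the result. \qed

\subsection{Proof of Proposition~\ref{prop:median}}

Fix $j$. At a pair $(s,a)$, write $h_{ij}$ for the Hellinger distance between the rows of tasks $i$ and $j$. Any two sets of tasks with weight greater than $1/2$ intersect. By the triangle inequality and the choice of $M$, this gives $h_j\le2\rad_j$. Also, by the minimality of $\rad_j$, the tasks with $h_{ij}\ge\rad_j$ have weight at least $1/2$.

Fix a path, and let $Y=\sum_iw_i\big(X(P_i,P_j)\wedge1\big)$. We claim that $X_j\wedge1\le16Y$. This is clear if $Y>1/4$. Otherwise, the set $\mathcal G=\{i:X(P_i,P_j)\le1\}$ has weight at least $3/4$. At every pair, the tasks in $\mathcal G$ with $h_{ij}\ge\rad_j$ then have weight at least $1/4$. Consequently,
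\[
h_j^2\le4\rad_j^2\le16\sum_{i\in\mathcal G}w_ih_{ij}^2.
\]
Summing along the path proves the claim.

Take expectations under $\PP_j$, and apply parts (b) and (a) of Lemma~\ref{lem:chain}:
\[
h^2(\PP_j,\PP_M)\le16\,\E_j[X_j\wedge1]\le256\,\E_j[Y]\le768\sum_iw_ih^2(\PP_i,\PP_j).
\]
Finally, Lemma~\ref{lem:chain}(a) gives $\E_M[X_j\wedge1]\le3h^2(\PP_j,\PP_M)$. Averaging over $j\sim w$ and using Eq.~\eqref{eq:pair} proves the second statement. \qed

\subsection{Proof of Proposition~\ref{prop:plan}}

All transitions in this proof follow $M$, so real and simulated calls have the same law. Define
\[
U_l(s,z,W)=\sup_\pi\E_M^\pi\Big[\Phi+2\sum_{i:z_i<1}w_i(\beta X_i\wedge1)+W(s_{m^l})\ \Big|\ s_0=s\Big],
\]
where $\Phi$ and $X_i$ are summed over $m^l$ steps and $\pi$ may depend on the history. The function $U_l$ is nondecreasing in $W$. For $z'\ge z$ it satisfies
\begin{equation}\label{eq:delete}
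U_l(s,z,W)\le U_l(s,z',W)+D(z')-D(z).
\end{equation}

\noindent\textbf{The returned number is an upper bound.} We show by induction on $l$ that every call returns $y\ge U_l(s,z,W)$. For $l=0$ there is equality.

For $l\ge1$, put $W_m^*=W$ and $W_{j-1}^*=U_{l-1}(\cdot,z,W_j^*)$. Split a path into $m$ equal segments. Since $X\mapsto\beta X\wedge1$ is subadditive, backward induction over the segments gives $U_l(s,z,W)\le W_0^*(s)$.

Each segment contributes at most $m^{l-1}+2\le3m^{l-1}$, so the initial tables satisfy $W_j\ge W_j^*$. The updates preserve these inequalities. Indeed, the induction hypothesis and Eq.~\eqref{eq:delete} give
\[
y^{j+1}+D(z^j)-D(z)\ge U_{l-1}(s^j,z^j,W_{j+1}^*)+D(z^j)-D(z)\ge W_j^*(s^j).
\]
It follows that $y^1\ge U_{l-1}(s,z,W_1^*)=W_0^*(s)\ge U_l(s,z,W)$.

The top call has $W=0$. Hence all tables are nonnegative, and their entries are at most $3(m^d+\dots+m)\le6T$.

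\noindent\textbf{The upper bound is nearly attained.} Suppose that a level-$l$ call returns $(s',z',y)$. Let $\Gamma$ be the sum of the stage rewards over its generated steps, each evaluated at the evidence vector current at that step. We claim that
\begin{equation}\label{eq:attain}
\E[y]\le\E\big[\Gamma+lm\,(D(z')-D(z))+W(s')\big]+\epsilon_l,
\end{equation}
where $\epsilon_0=0$ and $\epsilon_l=m\epsilon_{l-1}+6m(|\Scal|+1)T/\bar n$. For $l=0$ there is equality.

For $l\ge1$, consider the last pass. Let $W_j$ denote the tables at its start, and let $\eta_j\ge0$ be the amount by which it lowers $W_j(s^j)$. The update rule and the monotonicity of $D$ imply
\[
W_j(s^j)\le y^{j+1}+D(z^m)-D(z)+\eta_j,\qquad1\le j<m.
\]
Apply the induction hypothesis to each of the $m$ calls of this pass, conditionally on everything before that call. Chaining the resulting inequalities with the last display gives
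\[
\E[y^1]\le\E\Big[\Gamma+\big((l-1)m+m-1\big)\big(D(z^m)-D(z)\big)+W(s^m)+\sum_{j<m}\eta_j\Big]+m\epsilon_{l-1}.
\]
If all $\bar n$ passes were run, the total decrease of the tables would be at most $6m(|\Scal|+1)T$. The index $n$ is uniform and independent of that sequence of passes. Therefore $\E[\sum_j\eta_j]\le6m(|\Scal|+1)T/\bar n$, which proves Eq.~\eqref{eq:attain}.

\noindent\textbf{The top call.} Solving the recursion gives $\epsilon_d\le12(|\Scal|+1)T^2/\bar n\le1/x$. Task $i$ earns a bonus only while $z_i<1$, and each increment of $z_i$ is at most $2$. The evidence accumulated during these steps is thus at most $X_i\wedge3\le3(X_i\wedge1)$. Hence
\[
\Gamma\le\Phi+6\beta\sum_iw_i(X_i\wedge1),\qquad D(z')\le2\sum_iw_i(X_i\wedge1).
\]
Combine these bounds with $U_d(s_0,0,0)\le y$ and Eq.~\eqref{eq:attain}, and average over $s_0\sim\rho$. \qed

\section{Proof of the Technical Lemma}

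\subsection{Proof of Lemma~\ref{lem:chain}}

Let $h_t$ be the Hellinger distance between the two rows at step $t$. Put $\mathsf h=h(\PP,\PP')$ and
\[
\zeta=\prod_t\sqrt{\frac{P'(s_{t+1}\mid s_t,a_t)}{P(s_{t+1}\mid s_t,a_t)}}.
\]
Then $\E[\zeta]=1-\mathsf h^2/2$ and $\E[(1-\zeta)^2]\le\mathsf h^2$. Given the history through $a_t$, the $t$-th factor of $\zeta$ has mean $1-h_t^2/2$.

\noindent\textbf{Part (a).} Since $(1-u)e^u\le1$, iterated conditioning gives $\E[\zeta e^{X/2}]\le1$. With $Y=X\wedge1$, it follows that $\E[\zeta(1+Y/2)]\le1$, that is, $\E[\zeta Y]\le\mathsf h^2$. By the Cauchy--Schwarz inequality and $Y^2\le Y$,
\[
\E[Y]\le\mathsf h^2+\mathsf h\sqrt{\E[Y]}\le\tfrac32\mathsf h^2+\tfrac12\E[Y].
\]
This proves (a).

\noindent\textbf{A stopped process.} Fix $\theta\in(0,1]$. Let $\widetilde\PP$ be the law that uses $P'$ at step $t$ if $\sum_{t'\le t}h_{t'}^2\le\theta$, and uses $P$ otherwise. Define $\widetilde\zeta$, $\widetilde h_t$, $\widetilde X$, and $\widetilde{\mathsf h}$ as above for the pair $(\PP,\widetilde\PP)$. Then $\widetilde X\le X\wedge\theta\le1$. The laws $\widetilde\PP$ and $\PP'$ agree on the event $F=\{X\le\theta\}$.

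Let $A=\prod_t(1-\widetilde h_t^2/2)\ge1-\widetilde X/2\ge1/2$. Iterated conditioning gives $\E[\widetilde\zeta/A]=1$, and we have $1/A-1\le\widetilde X$. Therefore
\[
\tfrac12\widetilde{\mathsf h}^2=\E\big[\widetilde\zeta(1/A-1)\big]\le\E[\widetilde\zeta\widetilde X]\le\E[\widetilde X]+\widetilde{\mathsf h}\sqrt{\E[\widetilde X]}\le2\E[\widetilde X]+\tfrac14\widetilde{\mathsf h}^2.
\]
Hence $\widetilde{\mathsf h}^2\le8\,\E[X\wedge\theta]$.

\noindent\textbf{Part (b).} Take $\theta=1$ and $\mu=\E[X\wedge1]$, so that $\PP(F^c)\le\mu$. Since $\zeta=\widetilde\zeta$ on $F$,
\[
\tfrac12\mathsf h^2\le1-\E[\widetilde\zeta\one_F]=\tfrac12\widetilde{\mathsf h}^2+\E[\widetilde\zeta\one_{F^c}]\le4\mu+\PP(F^c)+\widetilde{\mathsf h}\sqrt{\PP(F^c)}\le8\mu.
\]

\noindent\textbf{Part (c).} Take $\theta=1/\beta$ and $\mu=\E[\beta X\wedge1]$. Then $\PP(F^c)\le\mu$ and $\widetilde{\mathsf h}^2\le8\mu/\beta$. Writing the total variation distance as the sum of $(\PP-\PP')_+$ over paths, we obtain
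\[
\TV(\PP,\PP')\le\PP(F^c)+\TV(\PP,\widetilde\PP)\le\mu+\sqrt{8\mu/\beta}\le2\mu+2/\beta.
\]
\qed

\end{document}
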